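# A Short Proof That the Skeletal Points Decision Problem Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a density-based cluster is to be stored or searched, it helps to know a smallest set of core points whose neighborhoods cover it. The main theorem of Wang and Hamilton's report on DBRS says that the associated decision problem is NP-complete when the distance function is part of the input. We prove this in a few lines, for every fixed value of *MinPts* and *MinPur*. The classical split graph construction turns an instance of Vertex Cover directly into a cluster, so no intermediate problem or case analysis is needed. A second, independent proof shows that the problem remains NP-complete for integer points in the Euclidean plane, with the radius part of the input. That proof starts from Satisfiability and uses neither planar graphs nor graph drawing.

## 1. Introduction

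A ***density-based cluster*** is a set of points held together by overlapping dense neighborhoods [2]. Its ***skeletal points*** are a smallest set of core points whose neighborhoods cover it. Wang and Hamilton [1] introduced skeletal points in their study of the DBRS clustering method. Querying only these points would recover the whole cluster. DBRS samples points at random instead, and the NP-completeness of the skeletal points decision problem is the reason given for this choice.

A hardness proof has three things to arrange. First, the neighborhoods must come from a distance function. Secondly, the points selected in a solution must be core points. Thirdly, all the points must form one cluster. An arbitrary graph need not meet the last two requirements, so a proof that starts from domination in arbitrary graphs has to modify the graph and track its optimum.

We avoid this work by placing all the intended choices in one neighborhood. That neighborhood makes the choices core points, connects the cluster, and is covered by any one of its members. What remains to be covered is exactly an instance of Vertex Cover. This proves the theorem of [1] in full (Theorem 1). Because spatial data are usually two-dimensional, we also give an elementary proof for the Euclidean plane (Theorem 2), a restriction that the proof in [1] does not address.

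Section 2 reviews earlier proofs and credits the ideas we use. Section 3 gives the definitions and the short proof. Section 4, which is not needed for Theorem 1, treats the plane. Section 5 compares the proofs, and Section 6 concludes.

## 2. Related Work

Earlier results fall into two groups, according to whether the points are abstract or lie in the plane.

### 2.1 Domination in General Graphs

A *dominating set* of a graph is a set of vertices whose closed neighborhoods cover the graph. Deciding whether a small one exists is NP-complete [5]. Wang and Hamilton [1] reduce this problem to a cover problem on neighborhood graphs by five local rules for vertices of low degree, and then relate covers to skeletal points. Yang, Rundensteiner, and Ward [6] consider a connected variant of skeletal points and refer to connected domination for its hardness.

A *split graph* consists of a clique, an independent set, and edges between them. Bertossi [7] and Corneil and Perl [8] showed that domination is NP-complete on split graphs. The incidence pattern in our proof of Theorem 1 is the standard one for that result, and we do not claim it as new. Our observation is that it already meets all three requirements of Section 1.

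### 2.2 Domination in the Plane

For points in the plane, covering by neighborhoods is domination in a *unit disk graph*. This problem is NP-complete [9, 10]. The proof of Clark, Colbourn, and Johnson [10] relies on a hardness theorem for planar graphs of bounded degree and on a theorem about drawing such graphs in a grid. Marx [11] gave a parameterized hardness proof using a grid of gadgets with eight selected points in each; see also [12].

Section 4 follows the grid approach. It uses the tiling problem with inequalities of Marx and Sidiropoulos [13], together with their encoding of a pair of integers as a small displacement. Enforcing an inequality by points placed between two gadgets is also an existing idea; see [11] and the *k*-center reduction of Feldmann and Marx [14]. To pass from formulas to tilings, we use the familiar separation of a formula into positive and negative constraints, and the simplest case of Tarski's fixed point theorem [15]. We prove every step that we need.

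## 3. NP-Completeness of the Skeletal Points Decision Problem

In this section, we restate the problem of [1] and prove that it is NP-complete.

### 3.1 Basic Concepts

Let $D$ be a finite dataset with a symmetric distance function *dist*, given as a table, and a non-spatial property *prop*. The parameters are a radius *Eps*, an integer $MinPts \ge 1$, and a rational threshold $MinPur \in [0,1]$.

**Definition 1** The ***matching neighborhood*** $N'(p)$ consists of the points within distance *Eps* of $p$, including $p$, that have the same property as $p$. The point $p$ is a ***core point*** if $|N'(p)| \ge MinPts$ and $N'(p)$ contains at least a fraction *MinPur* of all points within distance *Eps* of $p$.

**Definition 2** Link every core point to each point of its matching neighborhood. A ***cluster*** is a connected component of the resulting undirected graph that contains a core point.

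**Definition 3** A ***cover*** of a cluster $C$ is a set $S \subseteq C$ of core points with $\bigcup_{p \in S} N'(p) = C$. A cover of minimum size is a set of ***skeletal points***. Given a cluster $C$ and an integer $J$, the ***skeletal points decision problem*** asks whether $C$ has a set of skeletal points of size at most $J$, or equivalently, a cover of size at most $J$.

These definitions restate Definitions 6–9, 13, and 14 of [1]. In our constructions all points have the same property, so the purity condition always holds.

### 3.2 The Reduction

A *vertex cover* of a graph is a set of vertices containing an endpoint of every edge. The only result we assume in this section is Karp's theorem [3]: given a graph and an integer $J$, it is NP-complete to decide whether the graph has a vertex cover of size at most $J$.

**Theorem 1** For every fixed $MinPts \ge 1$ and $MinPur \in [0,1]$, the skeletal points decision problem is NP-complete, even when *dist* is a metric and all points have the same property.

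**Proof:** A cover can be checked in polynomial time, so the problem is in NP.

Take an instance $G = (V,E)$, $J$ of Vertex Cover. We may assume that $E \neq \emptyset$ and, by adding isolated vertices, that $|V| \ge MinPts$. Let $D = V \cup E$, give all points the same property, and set $Eps = 1$. Two distinct points are at distance 1 if both are vertices or if one is an endpoint of the other, and at distance 2 otherwise. This is a metric, since $2 \le 1+1$, and it can be written down in polynomial time. For a vertex $v$ and an edge $e = uv$,

$$N'(v) = V \cup \{\text{edges at } v\}, \qquad N'(e) = \{e, u, v\}.$$

Thus the vertices are mutually linked core points, and every edge is linked to one of them. So $D$ is a cluster.

A vertex cover of $G$ is a cover of $D$: its neighborhoods contain every edge, and any one of them contains $V$. Conversely, a cover of $D$ meets $\{e,u,v\}$ for every edge $e = uv$, so replacing each edge in it by an endpoint gives a vertex cover that is no larger. Hence $D$ has a cover of size at most $J$ if and only if $G$ has a vertex cover of size at most $J$. ♦

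It follows that the problem is also NP-complete when *MinPts* and *MinPur* are part of the input. The main text of [1] counts a point among its own neighbors, whereas the appendix counts degrees. Since Theorem 1 holds for every *MinPts*, it applies under both conventions.

The same neighborhoods can be realized in the Euclidean space $\mathbb{R}^V$. Place each vertex $v$ at the coordinate unit vector $\mathbf{x}_v$ and each edge $uv$ at $2(\mathbf{x}_u + \mathbf{x}_v)$. Pairs that were at distance 1 now have squared distance 2 or 5, and all other pairs have squared distance at least 8. So $Eps = 5/2$ works.

## 4. Skeletal Points in the Plane

The dimension in the last construction grows with the graph. In this section, we obtain dimension two. We assume only Cook's theorem that satisfiability of formulas in conjunctive normal form is NP-complete [4]. First we turn a formula into a grid of choices, and then we turn the grid into a cluster.

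### 4.1 From a Formula to a Grid

Given a formula, let $\ell_1, \dots, \ell_n$ list all its variables and their negations. Add unused variables so that $n \ge \max(2, MinPts)$. Let $K_1, \dots, K_m$ list first the clauses, viewed as sets of literals, and then the pairs $\{x, \neg x\}$, one for each variable. Set $r_j = 2$ if $K_j$ is listed as a clause and $r_j = 1$ if it is listed as a pair. The value 2 stands for true and 1 for false.

**Definition 4** For row $1 \le i \le n$ and column $1 \le j \le m$, let $T_{ij}$ consist of all $(a,b) \in \{1,2\} \times \{1,\dots,n\}$ such that

$$b = i \;\Longrightarrow\; \ell_i \in K_j \text{ and } a = r_j .$$

A ***tiling*** is a choice of $(a_{ij}, b_{ij}) \in T_{ij}$ for every cell $(i,j)$ such that $a_{ij} \le a_{i,j+1}$ for $j<m$ and $b_{ij} \le b_{i+1,j}$ for $i<n$.

**Lemma 1** The formula is satisfiable if and only if a tiling exists.

**Proof:** (1) Given a satisfying assignment, let $a_{ij} = 2$ if $\ell_i$ is true and $a_{ij} = 1$ otherwise. Each $K_j$ contains a literal $\ell_i$ with $a_{ij} = r_j$. Use this index $i$ as the value of $b$ throughout column $j$. The result is a tiling.

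(2) Given a tiling and a column $j$, take the least $i$ with $b_{ij} \le i$. It exists because $b_{nj} \le n$. Then $b_{ij} = i$, since either $i = 1$ or $b_{ij} \ge b_{i-1,j} > i-1$. So $\ell_i \in K_j$ and $a_{ij} = r_j$. Say that $K_j$ *selects* $\ell_i$.

No literal is selected by both a clause and a pair, because $a$ would then drop from 2 to 1 along its row. Make the literal selected by each pair false and its negation true. Every literal selected by a clause is then true. ♦

### 4.2 From the Grid to a Cluster

Let $Eps = R = 20n^2$ and $c_{ij} = (2Rj,\, 2Ri)$. Call two points *neighbors* if their Euclidean distance is at most $R$.

**Definition 5** The dataset $D$ contains three ***groups*** of points for each cell $(i,j)$, all with the same property:

| Group | Points | Range | Base of the group |
|---|---|---|---|
| $P_{ij}$ | $p_{ij}(a,b) = c_{ij} - (2a,\, 2b)$ | $(a,b) \in T_{ij}$ | $c_{ij}$ |
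| $H_{ij}$ | $h_{ij}(t) = c_{ij} + (R-2t-1,\, 0)$ | $t = 0,\dots,n$; only $t=n$ if $j=m$ | $c_{ij} + (R,0)$ |
| $V_{ij}$ | $v_{ij}(t) = c_{ij} + (0,\, R-2t-1)$ | $t = 0,\dots,n$; only $t=n$ if $i=n$ | $c_{ij} + (0,R)$ |

The points of $P_{ij}$ are ***choice points***, and the others are ***test points***. The test points $h_{ij}(n)$ and $v_{ij}(n)$ are the ***anchors*** of the cell.

**Lemma 2** Points of the same group are neighbors. The only other neighboring pairs join a choice point $p_{ij}(a,b)$ to the following test points, whenever these exist:

$$h_{ij}(t) \text{ for } t \ge a, \qquad h_{i,j-1}(t) \text{ for } t < a, \qquad v_{ij}(t) \text{ for } t \ge b, \qquad v_{i-1,j}(t) \text{ for } t < b.$$

**Proof:** Every point is within $3n$ of its base, so each group has diameter at most $6n \le R$. The bases are distinct points of $R\mathbb{Z}^2$, so any two are at distance $R$ or at least $\sqrt2 R$. Since $\sqrt2 R - 6n > R$, only bases at distance $R$ matter. These pair $P_{ij}$ with $H_{ij}$, $H_{i,j-1}$, $V_{ij}$, and $V_{i-1,j}$.

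Put $s = 2(t-a)+1$, an odd integer with $|s| < R$. Then

$$h_{ij}(t) - p_{ij}(a,b) = (R - s,\; 2b), \qquad p_{ij}(a,b) - h_{i,j-1}(t) = (R + s,\; -2b).$$

Since $(R-1)^2 + (2n)^2 \le R^2$, the first vector has length at most $R$ exactly when $s > 0$, and the second exactly when $s < 0$. These are the conditions $t \ge a$ and $t < a$. Exchanging the coordinates gives the vertical cases, because $a \le 2 \le n$. ♦

**Theorem 2** For every fixed $MinPts \ge 1$ and $MinPur \in [0,1]$, the skeletal points decision problem is NP-complete for distinct points of $\mathbb{Z}^2$ under Euclidean distance, with *Eps* part of the input, even when all points have the same property.

**Proof:** Covers can be checked by comparing squared distances, so the problem is in NP. The dataset of Definition 5 has $O(n^2m)$ distinct points with polynomially bounded integer coordinates, and it can be built in polynomial time. We read its neighborhoods from Lemma 2.

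(1) *$D$ is a cluster.* We have $|P_{ij}| \ge 2(n-1) \ge n$. A test point either lies in a group of size $n+1$ or is an anchor, and an anchor is a neighbor of all choice points of its cell. So every neighborhood has at least $n \ge MinPts$ points, and every point is a core point. The anchors join the three groups of each cell, and the test points with $t=0$ join adjacent cells.

(2) *$D$ has a cover of size at most $J = nm$ if and only if a tiling exists.* There are $2nm$ anchors. A choice point covers exactly the two anchors of its own cell, and a test point covers only one anchor. So a cover of size at most $nm$ must consist of one choice point $p_{ij}(a_{ij}, b_{ij})$ from each cell.

Any set of this form covers all choice points and all anchors. For $j<m$, it misses $h_{ij}(t)$ exactly when $a_{i,j+1} \le t < a_{ij}$. For $i<n$, it misses $v_{ij}(t)$ exactly when $b_{i+1,j} \le t < b_{ij}$. It is therefore a cover exactly when the chosen pairs form a tiling.

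By Lemma 1, $D$ has a cover of size at most $J$ if and only if the formula is satisfiable. ♦

## 5. Theoretical Comparison of the Proofs

In this section, we compare our arguments with earlier ones from two viewpoints.

### 5.1 Comparison from the Viewpoint of the Construction

The argument in [1] uses an intermediate cover problem, a lemma relating it to skeletal points, five rewriting rules, and an algorithm that applies the rules. Each rule must be shown to preserve the optimum, and this is delicate. The fifth rule, which merges two adjacent vertices of degree 2, does not always do so.

For example, take a complete graph on four vertices and join two of them, $x$ and $y$, by a new path $x,u,v,y$. No single vertex dominates this graph, but $x$ does after $u$ and $v$ are merged.

The proof of Theorem 1 has no rewriting rules, and one displayed line describes all its neighborhoods. When $MinPts \ge 4$, which includes the degree-three threshold in the appendix of [1], even its replacement step is unnecessary. Edges are then not core points, so the covers of the cluster are precisely the vertex covers of $G$.

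### 5.2 Comparison from the Viewpoint of the Results Assumed

One could also derive Theorem 1 by quoting the hardness of domination in connected graphs and taking *MinPts* copies of each vertex. However, that quoted result is the skeletal points theorem itself for $MinPts = 1$. Written out from Vertex Cover, this route needs a reduction to domination, an argument for connectivity, and an argument for the copies. In Theorem 1, the single set $V$ serves all three purposes. We do not claim to simplify the classical proof for domination in split graphs, only to show that the skeletal points theorem needs no further construction.

Similarly, hardness in the plane can be derived from the known results on unit disk graphs, but those results contain the geometric difficulty. Section 4 proves them in the form needed here. Unlike the proof in [10], it uses no hardness theorem for planar graphs and no drawing theorem. Unlike the construction in [11], it selects one point per cell, and a count of the anchors forces that selection.

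## 6. Conclusion

The skeletal points decision problem is NP-complete for every fixed density and purity threshold, by a single reduction from Vertex Cover. A separate elementary reduction from Satisfiability gives the same conclusion in the Euclidean plane. Both reductions produce neighborhoods whose size grows with the input, so they do not address clusters with neighborhoods of bounded size.

## References

[1] X. Wang and H.J. Hamilton, "DBRS: A Density-Based Spatial Clustering Method with Random Sampling," Technical Report CS-2003-13, University of Regina, 2003.

[2] M. Ester, H.-P. Kriegel, J. Sander, and X. Xu, "A Density-Based Algorithm for Discovering Clusters in Large Spatial Databases with Noise," *Proc. of 2nd KDD*, 1996, pp. 226-231.

[3] R.M. Karp, "Reducibility among Combinatorial Problems," *Complexity of Computer Computations*, Plenum, 1972, pp. 85-103.

[4] S.A. Cook, "The Complexity of Theorem-Proving Procedures," *Proc. of 3rd STOC*, 1971, pp. 151-158.

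[5] M.R. Garey and D.S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W.H. Freeman, 1979.

[6] D. Yang, E.A. Rundensteiner, and M.O. Ward, "Summarization and Matching of Density-Based Clusters in Streaming Environments," *PVLDB*, vol. 5, no. 2, 2011, pp. 121-132.

[7] A.A. Bertossi, "Dominating Sets for Split and Bipartite Graphs," *Information Processing Letters*, vol. 19, 1984, pp. 37-40.

[8] D.G. Corneil and Y. Perl, "Clustering and Domination in Perfect Graphs," *Discrete Applied Mathematics*, vol. 9, 1984, pp. 27-39.

[9] S. Masuyama, T. Ibaraki, and T. Hasegawa, "The Computational Complexity of the m-Center Problems on the Plane," *Transactions of the IECE of Japan*, vol. E64, 1981, pp. 57-64.

[10] B.N. Clark, C.J. Colbourn, and D.S. Johnson, "Unit Disk Graphs," *Discrete Mathematics*, vol. 86, 1990, pp. 165-177.

[11] D. Marx, "Parameterized Complexity of Independence and Domination on Geometric Graphs," *Proc. of 2nd IWPEC*, 2006, pp. 154-165.

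[12] M. de Berg, S. Kisfaludi-Bak, and G. Woeginger, "The Dominating Set Problem in Geometric Intersection Graphs," arXiv:1709.05182, 2017.

[13] D. Marx and A. Sidiropoulos, "The Limited Blessing of Low Dimensionality: When 1−1/d Is the Best Possible Exponent for d-Dimensional Geometric Problems," *Proc. of 30th SoCG*, 2014, pp. 67-76.

[14] A.E. Feldmann and D. Marx, "The Parameterized Hardness of the k-Center Problem in Transportation Networks," arXiv:1802.08563, 2018.

[15] A. Tarski, "A Lattice-Theoretical Fixpoint Theorem and Its Applications," *Pacific Journal of Mathematics*, vol. 5, 1955, pp. 285-309.
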